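\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Short proofs of the stability, memory, and messaging tradeoffs for weakly symmetric dispatching policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher routes jobs to $n$ servers whose unknown speeds add up to $n$. The jobs form a renewal stream of rate $\lambda n$, for a fixed $\lambda\in(0,1)$, and have i.i.d.\ sizes with a fixed distribution of mean one. Gamarnik, Tsitsiklis, and Zubeldia proved that, for large $n$, no weakly symmetric policy with $o(\log n)$ bits of memory and a message rate of $o(n^2)$ is stable for all speeds.

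We give a short, self-contained proof of this theorem, which also allows up to $\log_2 n-1$ bits. It rests on one inequality: if a weakly symmetric policy has at most $n/2$ memory states, and queries an expected number $s$ of servers for a job, then it sends that job to any given server with probability at most $(3s+2)/n$. Hence a single fast server cannot be kept supplied with work. We also shorten the proof of the companion result that, for Poisson arrivals and exponential job sizes, $\lceil\log_2 n\rceil$ bits and any positive message rate suffice.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

When parallel servers work at different speeds, spare capacity does not guarantee stability: the dispatcher must also find out where the capacity is. It can ask the servers, which costs messages, or rely on what it has heard before, which costs memory. A policy is \emph{maximally stable} if it keeps the queues stable however the total capacity is divided among the servers.

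Gamarnik, Tsitsiklis, and Zubeldia \cite{GTZ} showed that, for weakly symmetric policies with a subquadratic message rate, maximal stability requires a logarithmic number of bits. Their proof follows the jobs sent to a large group of slow servers. We count the jobs sent to one fast server instead, and this reduces the theorem to a first moment bound.

\subsection{Previous work}

Several policies use memory to cope with unknown speeds. Examples are Power-of-$d$-Choices with memory \cite{SP}, Persistent-Idle \cite{PI}, and Local-Shortest-Queue \cite{LSQ}. The policy of \cite{GTZ}, recalled in Subsection~\ref{sec:policy}, stores one server ID and works with any positive message rate.

For policies based on sampled queue lengths, there are explicit stability conditions. Hurtado-Lange and Maguluri \cite[Theorem~1]{HM} determine, in discrete time, the speeds for which Power-of-$d$-Choices is throughput optimal. One of their conditions is that no server holds more than a fraction $d/n$ of the capacity. This familiar obstruction, a fast server that is sampled too rarely, is the one that we use. Luo and Zubeldia \cite{LZ} give stability conditions for a wider family of policies, based on periodically sampled orderings of the queues.

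The only proof of the general impossibility theorem that we know is the original one \cite[Appendix~B]{GTZ}. It imports two propositions on symmetric policies from \cite[Section~5.1]{GTZdelay}, one of them beyond the range in which it is stated there. It deduces that a small sample of servers is uniformly distributed given its size, and shows that a positive fraction of the arrivals use small samples. It then makes half of the servers slow, and bounds from below the probability that the entire sample and the destination are all slow. This bound is exponentially small in the sample size, and the slow speeds are chosen to match.

\subsection{Our contribution}

We reprove both theorems of \cite{GTZ}.
\begin{itemize}
\item[a)] Our main contribution is the proof of the impossibility theorem for weakly symmetric policies with message rate $o(n^2)$. With a single fast server, we only need the probability that this one server is queried or chosen, and not the joint law of the sample. Our bound on that probability is linear in the sample size and valid for samples of all sizes, so it can be summed directly against the message budget. The only combinatorial input is that $\binom{N}{r}\ge N$ for $0<r<N$. As a by-product, the memory bound $o(\log n)$ is relaxed to $\log_2 n-1$, and the destabilizing speeds no longer depend on the message rate.
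\item[b)] For the stability theorem, which concerns Poisson arrivals and exponential job sizes, we keep the form of the Lyapunov function of \cite{GTZ} and change one coefficient. The length of the stored queue then cancels from the drift, and the computation takes three lines.
\end{itemize}

\begin{remark}
The principle behind Lemma~\ref{lem:count} is due to \cite{GTZdelay}: if one memory state of a symmetric policy singles out a set of servers, then every set of that size is singled out by some memory state. We need only its simplest case, which we prove. No result of \cite{GTZdelay} or \cite{GTZ} is used in our proofs.
\end{remark}

\section{Model and main results}

This section recalls the model, the policy, and the symmetry assumption of \cite{GTZ}, and states the two theorems.

\subsection{Modeling assumptions}

The servers are indexed by $[n]=\{1,\dots,n\}$, and each has its own unbounded FIFO queue. Server $j$ processes work at rate $\mu_j$, where
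\[
\mu\in\Sigma_n\triangleq\Big\{\mu\in(0,\infty)^n:\ \sum_{j=1}^n\mu_j=n\Big\}.
\]
Fix $\lambda\in(0,1)$. Arrivals are counted by a (possibly delayed) renewal process $A_n(\cdot)$ of rate $\lambda n$, so that $A_n(t)/t\to\lambda n$ almost surely. The $k$-th job arrives at time $T_k$, has size $W_k$, and must be assigned to a queue at once. The sizes are i.i.d.\ and independent of the arrivals. Their distribution has mean one and does not depend on $n$.

\subsection{A maximally stable policy}\label{sec:policy}

\subsubsection{Policy description}

The memory holds the ID of one server, and all arriving jobs go to that server. Every server reports its queue length at the times of its own independent Poisson clock, of rate $\gamma>0$. After each report, the dispatcher queries the stored server, and replaces it with the sender if the sender's queue is strictly shorter. This takes $\lceil\log_2 n\rceil$ bits and $3\gamma n$ messages per unit of time.

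\subsubsection{Main result}

With Poisson arrivals and exponential sizes, the queue lengths and the stored ID form a Markov chain on $\mathbb{Z}_+^n\times[n]$. As in \cite{GTZ}, stability in this case is understood as positive recurrence of that chain.

\begin{theorem}[{\cite[Theorem~2.1]{GTZ}}]\label{thm:stable}
With Poisson arrivals and exponential job sizes, the above policy is stable for every $n$, $\gamma>0$, $\lambda\in(0,1)$, and $\mu\in\Sigma_n$.
\end{theorem}

The drift computation is in Appendix~\ref{app:stable}.

\subsection{A general class of dispatching policies}

A dispatcher with $c_n$ bits has a memory state $M(t)$ in a set $\mathcal{M}_n$ with at most $2^{c_n}$ elements. The state $\mathbf{Q}_j(t)$ of queue $j$ is the finite list of the remaining sizes of its jobs. When the queue states are $\mathbf{q}$, a query to a set $R\subseteq[n]$ of servers costs $2|R|$ messages and returns the report
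\[
\rho(R;\mathbf{q},\mu)\triangleq\{(\mathbf{q}_j,\mu_j,j):j\in R\}.
\]
For the $k$-th job, the dispatcher queries a set $S_k\subseteq[n]$ and then picks a destination $D_k\in[n]$, given by
\begin{align*}
S_k&=f_1\big(M(T_k^-),W_k,U_k\big),\\
D_k&=f_2\big(M(T_k^-),W_k,\rho(S_k;\mathbf{Q}(T_k^-),\mu),V_k\big).
\end{align*}
The measurable functions $f_1$ and $f_2$ are part of the policy. The variables $U_k$ and $V_k$ are uniform on $[0,1]$. They are independent of each other, and jointly independent of the $\sigma$-field $\mathcal{F}_k$ generated by $W_k$ and by everything that happens before the $k$-th job is handled.

A policy also has rules for the messages that servers send spontaneously or upon departures, for the queries that spontaneous messages trigger, and for the memory updates \cite[Section~2.3]{GTZ}. With these rules, $(\mathbf{Q}(\cdot),M(\cdot),Z(\cdot))$ is a Markov process, where $Z(t)$ is the time since the last arrival. The form of these rules plays no role below.

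\begin{assumption}[Weak symmetry]\label{ass:sym}
Let $U$ and $V$ be uniform on $[0,1]$. To each permutation $\sigma$ of $[n]$ corresponds a permutation $\sigma_M$ of $\mathcal{M}_n$ such that, for all $m$, $w$, $R$, $\mathbf{q}$, and $\mu$,
\begin{align}
\sigma\big(f_1(m,w,U)\big)&\overset{d}{=}f_1\big(\sigma_M(m),w,U\big),\label{eq:sym1}\\
\sigma\big(f_2(m,w,\rho(R;\mathbf{q},\mu),V)\big)&\overset{d}{=}f_2\big(\sigma_M(m),w,\{(\mathbf{q}_j,\mu_j,\sigma(j)):j\in R\},V\big).\label{eq:sym2}
\end{align}
\end{assumption}

The policy of Subsection~\ref{sec:policy} satisfies this assumption with $\mathcal{M}_n=[n]$ and $\sigma_M=\sigma$.

\subsection{Instability of resource constrained policies}

The \emph{average message rate} is the upper limit, as $t\to\infty$, of the number of messages of all kinds sent by time $t$, divided by $t$. If it is at most $\alpha_n$ almost surely, then in particular
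\begin{equation}\label{eq:budget}
\limsup_{t\to\infty}\frac1t\sum_{k=1}^{A_n(t)}2|S_k|\le\alpha_n\qquad\text{a.s.}
\end{equation}
The \emph{stability region} of a policy consists of those $\mu\in\Sigma_n$ that make $(\mathbf{Q}(\cdot),M(\cdot),Z(\cdot))$ positive Harris recurrent. We compare it with
\[
\Gamma_n^*(\lambda)\triangleq\Big\{\mu\in\Sigma_n:\ \max_j\mu_j<(1-\lambda/2)\,n\Big\},
\]
which is a proper subset of $\Sigma_n$ for every $n\ge1$.

\begin{theorem}\label{thm:unstable}
Fix $\lambda\in(0,1)$ and a positive sequence $\alpha_n\in o(n^2)$. For all sufficiently large $n$, every weakly symmetric policy with $c_n\le\log_2 n-1$ bits of memory, and with an average message rate at most $\alpha_n$ almost surely, has its stability region contained in $\Gamma_n^*(\lambda)$.
\end{theorem}

The proof, in Appendix~\ref{app:unstable}, shows that each server receives only $o(n)$ jobs per unit of time. If one server holds most of the capacity, the others are then overloaded.

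\begin{remark}
A sequence $c_n\in o(\log n)$ eventually satisfies $c_n\le\log_2 n-1$. Thus Theorem~\ref{thm:unstable} implies \cite[Theorem~2.2]{GTZ} in full, with $\Gamma_n^*(\lambda)$ as the proper subset $\Gamma_n(\lambda,\alpha_n)$ whose existence is asserted there. The two proofs exhibit different unstable vectors. In \cite{GTZ}, half of the servers have a rate that is exponentially small in $\alpha_n/n$. Here one can give all servers but one the constant rate $\lambda/2$.
\end{remark}

\subsection{Stability versus resources tradeoff}

Consider Poisson arrivals, exponential sizes, a positive message budget $\alpha_n\in o(n^2)$, and large $n$. By the two theorems, the least number of bits with which a weakly symmetric policy can be maximally stable lies between $\lfloor\log_2 n\rfloor$ and $\lceil\log_2 n\rceil$.

The other two restrictions in Theorem~\ref{thm:unstable} are also needed. With $2\lambda n^2$ messages per unit of time, a memoryless dispatcher can send each job to a shortest queue. Without weak symmetry, $O(\log\log n)$ bits and $o(n^2)$ messages per unit of time suffice in the Markovian case (Remark~\ref{rem:blocks}). This answers question (ii) in \cite[Section~3]{GTZ}.

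\section{Conclusions and future work}

A weakly symmetric dispatcher that is able to remember one server must be able to remember any of them. With at most $n/2$ memory states it can therefore remember none, and it has to find a fast server anew for each job. Doing so for a positive fraction of the jobs takes order $n^2$ messages per unit of time.

We leave two questions untouched.
\begin{itemize}
\item[(i)] For a given load and job size distribution, what is the smallest constant in front of $n^2$ that allows such a dispatcher to be maximally stable?
\item[(ii)] Does Theorem~\ref{thm:stable} extend to renewal arrivals and general job sizes, as conjectured in \cite{GTZ}?
\end{itemize}

\appendix

\section{Proof of Theorem 2.1}\label{app:stable}

We use Foster's criterion \cite{Foster}, in the form obtained by uniformization. An irreducible chain on a countable space, with bounded total jump rates and generator $G$, is positive recurrent if there is a function $\Xi\ge0$ such that $G\Xi$ is finite everywhere and at most $-1$ outside a finite set.

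Our chain has bounded rates. Its stored ID can move from $i$ to any $j$ with no net change in the queues: let queue $i$ grow longer than queue $j$, let $j$ report, and let the added jobs leave. So any queue can gain a job, any nonempty queue can lose one, and the chain is irreducible.

Consider a state $(q,i)$, and let $q_{\min}=\min_j q_j$. Then
\begin{align}
G\Big(\frac12\sum_j q_j^2\Big)&=\lambda n\Big(q_i+\frac12\Big)-\sum_{j:\,q_j>0}\mu_j\Big(q_j-\frac12\Big)\le\lambda n q_i-\sum_j\mu_jq_j+n,\label{eq:drift1}\\
G(q_i)&\le\lambda n-\gamma(q_i-q_{\min}).\label{eq:drift2}
\end{align}
Inequality \eqref{eq:drift2} holds because only arrivals increase the length of the stored queue, while a report from a shortest queue brings it down to $q_{\min}$. Take
\[
\Xi(q,i)=\frac12\sum_j q_j^2+\frac{\lambda n}{\gamma}\,q_i,\qquad C=n+\frac{(\lambda n)^2}{\gamma}.
\]
The terms in $q_i$ cancel, and $nq_{\min}\le\sum_j\mu_jq_j$ gives
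\[
G\Xi(q,i)\le C+\lambda nq_{\min}-\sum_j\mu_jq_j\le C-(1-\lambda)\sum_j\mu_jq_j.
\]
Since every $\mu_j$ is positive, this is at most $-1$ outside a finite set. \qed

\begin{remark}[An asymmetric variant]\label{rem:blocks}
Split the servers into $2^c\le n$ fixed nonempty blocks of size at most $\lceil n/2^c\rceil$, and store the ID of a block $B$. Query $B$ at each arrival and at each report. Send each job to a shortest queue in $B$, and switch to the block of a reporting server if its queue is shorter than all those in $B$.

Arrivals can raise all queues in $B$ above any level, so irreducibility follows as before. Inequalities \eqref{eq:drift1} and \eqref{eq:drift2} hold with $\min_{j\in B}q_j$ in place of $q_i$. Hence this policy is also stable for all $\mu\in\Sigma_n$. For $\gamma=1$ and $c=\lceil\log_2\log_2 n\rceil$, its message rate is $O(n^2/\log n)$.
\end{remark}

\section{Proof of Theorem 2.2}\label{app:unstable}

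We first bound the probability that one job goes to a given server, and then sum over the jobs. Throughout, the policy is weakly symmetric and $|\mathcal{M}_n|\le2^{c_n}\le n/2$.

\subsection{Local limitations of symmetry and finite memory}

\begin{lemma}\label{lem:count}
Let $\mathcal{X}\subset\mathbb{R}^N$ be closed under permutations of the coordinates. If $|\mathcal{X}|<N$, then every vector in $\mathcal{X}$ has all of its coordinates equal.
\end{lemma}

\begin{proof}
Otherwise, some $x\in\mathcal{X}$ attains its maximum at exactly $r$ coordinates, with $0<r<N$. Permuting $x$ moves these to any $r$ positions, so $|\mathcal{X}|\ge\binom Nr\ge N$.
\end{proof}

\begin{proposition}\label{prop:onejob}
Fix a memory state $m$, a job size $w$, queue states $\mathbf{q}$, and rates $\mu$. Let $U$ and $V$ be independent and uniform on $[0,1]$, and put $S=f_1(m,w,U)$ and $D=f_2(m,w,\rho(S;\mathbf{q},\mu),V)$. Then, for every server $i$,
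\[
\PP(D=i)\le\frac{3\,\E|S|+2}{n}.
\]
\end{proposition}

\begin{proof}
For each memory state $a$, define a vector $x^a$ by
\[
x^a_j=\PP\big(j\in f_1(a,w,U)\big),\qquad j\in[n].
\]
By \eqref{eq:sym1}, $x^{\sigma_M(a)}_{\sigma(j)}=x^a_j$, so the set $\{x^a:a\in\mathcal{M}_n\}$ is closed under permutations of the coordinates. It has fewer than $n$ elements. By Lemma~\ref{lem:count}, the coordinates of $x^m$ are equal. They add up to $\E|S|$, and so $\PP(i\in S)=\E|S|/n$.

Next, fix a set $R\subset[n]$ with $|R|<n/2$, and define a vector $y^a$ by
\[
y^a_j=\PP\big(f_2(a,w,\rho(R;\mathbf{q},\mu),V)=j\big),\qquad j\in[n]\setminus R.
\]
A permutation $\sigma$ that fixes each element of $R$ leaves the report unchanged, so \eqref{eq:sym2} gives $y^{\sigma_M(a)}_{\sigma(j)}=y^a_j$. There are at most $n/2<n-|R|$ vectors $y^a$, and Lemma~\ref{lem:count} applies again. The coordinates of $y^m$ are thus equal. They add up to at most one, so each is at most $2/n$. Since $V$ is independent of $S$, we get
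\[
\PP(D=i,\ S=R)\le\frac2n\,\PP(S=R)\qquad\text{whenever } i\notin R\text{ and }|R|<n/2.
\]

Combining the two bounds with Markov's inequality,
\begin{align*}
\PP(D=i)&\le\PP(i\in S)+\PP\big(|S|\ge n/2\big)+\PP\big(D=i,\ i\notin S,\ |S|<n/2\big)\\
&\le\frac{\E|S|}{n}+\frac{2\,\E|S|}{n}+\frac2n.\qedhere
\end{align*}
\end{proof}

\subsection{Low arrival rate to the fast server}

Let $\mu\in\Sigma_n\setminus\Gamma_n^*(\lambda)$, and let $i$ be a server with $\mu_i\ge(1-\lambda/2)n$. The variables
\[
X_k=\one_{\{D_k=i\}}-\frac{3|S_k|+2}{n}
\]
are uniformly bounded, $X_k$ is $\mathcal{F}_{k+1}$-measurable, and $\E[X_k\mid\mathcal{F}_k]\le0$ by Proposition~\ref{prop:onejob}. Averages of uniformly bounded martingale differences tend to zero almost surely (by Azuma's inequality \cite{Azuma} and the Borel--Cantelli lemma). Applied to $X_k-\E[X_k\mid\mathcal{F}_k]$, this gives $\limsup_{K\to\infty}K^{-1}\sum_{k\le K}X_k\le0$ a.s. Using $A_n(t)/t\to\lambda n$ and \eqref{eq:budget}, we obtain
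\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\sum_{k=1}^{A_n(t)}\one_{\{D_k=i\}}\le r_n\triangleq\frac{3\alpha_n}{2n}+2\lambda\qquad\text{a.s.}
\end{equation}

To pass from jobs to work, choose a constant $L$, independent of $n$, with $\E\min\{W_1,L\}\ge3/4$. The work that job $k$ brings to the servers other than $i$ is
\[
W_k\one_{\{D_k\ne i\}}\ge\min\{W_k,L\}-L\one_{\{D_k=i\}}.
\]
Together, these servers process work at rate at most $\lambda n/2$. By the law of large numbers and \eqref{eq:rate}, the total workload $\mathcal{W}(t)$ in the system satisfies
\[
\liminf_{t\to\infty}\frac{\mathcal{W}(t)}{t}\ge\frac{3\lambda n}{4}-Lr_n-\frac{\lambda n}{2}=\frac{\lambda n}{4}-Lr_n\qquad\text{a.s.}
\]
Since $r_n\in o(n)$, the right-hand side is positive for all $n$ beyond a threshold that depends on neither the policy nor $\mu$. For such $n$, we have $\mathcal{W}(t)\to\infty$ almost surely.

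The sets of states $\{\mathcal{W}\le b\}$, for $b=1,2,\dots$, cover the state space. If the process were Harris recurrent, one of them would have positive recurrence measure, and would almost surely be visited at arbitrarily large times. This contradicts $\mathcal{W}(t)\to\infty$. Hence $\mu$ is not in the stability region. \qed

\end{document}
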